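# A multilevel Newton method for the positive eigenpair of a nonnegative homogeneous polynomial map, with upper and lower complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P\ne0$ be a nonnegative homogeneous polynomial map of degree $d$ in $n\ge2$ variables which has a positive eigenvector. Let $D$ be $d$ times the Hilbert distance from a positive starting vector to that eigenvector. We give a multilevel Newton method which, in real arithmetic, encloses the largest eigenvalue with relative accuracy $\varepsilon$ after $O(\log n\,(D^2+\log\log(1/\varepsilon)))$ iterations. The constant is absolute, so the bound involves no spectral gap and no inverse Jacobian. If $P$ is weakly irreducible, the eigenpair also converges Q-quadratically from every positive start. For $D\le1$, $n$ a power of two, small $\varepsilon$ and unrestricted degree, we prove that every deterministic method which only evaluates $P$ and its Jacobian needs $\Omega(\log n\,\log\log(1/\varepsilon))$ evaluations. The method is therefore optimal in that regime.

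**Keywords** Nonnegative tensor · Largest eigenvalue · Newton method · Quadratic convergence · Evaluation complexity

## 1 Introduction

The largest eigenvalue of a nonnegative tensor is commonly computed by power-type methods [2, 8], which slow down as the spectral gap closes. Ni and Qi [9] applied Newton's method to this problem. For irreducible tensors they proved quadratic convergence in an unspecified neighbourhood of the solution [9, Theorem 4.1]. They proved the same rate for a line search version, assuming among other things that unit steps are eventually accepted [9, Theorem 4.3].

Later, Yang and Ni [16] obtained local cubic convergence. Liu, Guo and Lin [4] introduced the Newton–Noda iteration, which converges globally and quadratically for weakly irreducible tensors; a technical assumption on its step parameters was removed by Guo, as described in [15]. Xu, Bai and Li [15] extended global and quadratic convergence to more general spectral problems. All these rates are asymptotic, with constants depending on the map. Friedland and Gaubert [1] gave a nonasymptotic bound for weakly irreducible tensors, polynomial in the input size and in $\log(1/\varepsilon)$. Renegar obtained bounds of order $\log\log(1/\varepsilon)$ for zeros of one polynomial [12] and, with a factor exponential in $n$, for polynomial systems [13].

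We study maps $P=(P_1,\dots,P_n)^T\neq0$, $n\ge2$, whose components are forms of degree $d\ge1$ with nonnegative coefficients.

**Definition 1.1** A number $\lambda$ is an eigenvalue of $P$, with eigenvector $x\neq0$, if $P_i(x)=\lambda x_i^d$ for all $i$. The map is *weakly irreducible* if the matrix $P'(x)$ is irreducible for $x>0$. It is *irreducible* if for every nonempty proper index set $I$, some $P_i$ with $i\in I$ contains a monomial involving only variables outside $I$.

Irreducibility, which is the hypothesis of [9], implies weak irreducibility.

**Theorem 1.1** ([2]) *A weakly irreducible $P$ has a positive eigenvector, which is unique up to scaling.*

**Throughout Sects. 2–4 we assume that $P$ has a positive eigenvector $x^*$**, with eigenvalue $\lambda^*$. Comparing $x>0$ with multiples of $x^*$ gives
$$\min_i \frac{P_i(x)}{x_i^d}\le\lambda^*\le\max_i \frac{P_i(x)}{x_i^d}. \tag{1.1}$$
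The same comparison, applied to the moduli of any eigenvector, shows that $\lambda^*$ is the largest eigenvalue in modulus. Let $\omega(x)$ be the logarithm of the upper bound in (1.1) divided by the lower bound. For a starting vector $x_0>0$ put
$$D=d\,H(x_0,x^*),\qquad H(x,x')=\ln\frac{\max_i x_i/x_i'}{\min_i x_i/x_i'} .$$
An *evaluation* is the computation of $P(x)$ and $P'(x)$ at one point. Other work is counted in exact real operations, including $\exp$ and $\ln$.

Our algorithm needs no line search and no knowledge of $D$. An iteration takes at most three evaluations and $O(n^3)$ operations. For an absolute constant $C$ and every $0<\varepsilon\le1/4$, the iterates satisfy
$$\omega(x_k)\le\varepsilon\quad\text{whenever}\quad k\ge C\log_2 n\,\bigl(D^2+\log_2\log_2(1/\varepsilon)\bigr). \tag{1.2}$$
For weakly irreducible $P$, the quadratic estimate of [9, Theorem 4.1] holds from every positive start. Moreover, the conditioning of the eigenvector enters the cost of approximating it only through a double logarithm. We also show that, when the degree is unrestricted, no deterministic method based on evaluations avoids the product $\log n\,\log\log(1/\varepsilon)$. We know of no earlier upper or lower bound of this form.

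The main idea is to freeze a set of coordinates, solve the equations of the others, and move the trial eigenvalue to the median of the residuals of the frozen equations. Half of the frozen coordinates can then be released with residuals of one sign, and for such residuals Newton's method is insensitive to conditioning.

Several tools are borrowed: monotone Newton iterations [10], discounting [11], pruning by a median [5], and resisting oracles [6]. Lemma 2.3 is modelled on the damped-step estimates of [7]. A median split of coordinates is also used, for general contractions and in a different way, in [14].

Section 2 associates a contraction with $P$. The algorithm is stated in Sect. 3 and analysed in Sect. 4. Section 5 proves the lower bound, and Sect. 6 contains comments.

We write $\|\cdot\|$ for the maximum norm and $\operatorname{osc}u=\max_iu_i-\min_iu_i$. Products, quotients and functions of vectors are componentwise, and a scalar is identified with a constant vector. The median $\operatorname{med}_{s\in S}u_s$ is the $\lceil|S|/2\rceil$-th largest of the $u_s$. At least half of the $u_s$ are $\ge$ the median, and at least half are $\le$ it.

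## 2 A polynomial map and its associated contraction

For $y\in\mathbb R^n$ put
$$x(y)=x_0e^{y/d},\qquad T(y)=\ln P(x(y))-d\ln x_0,\qquad \varphi(y)=T(y)-y .$$
Then $\omega(x(y))=\operatorname{osc}\varphi(y)$. If $x(y^*)=x^*$, then $\varphi(y^*)=\ln\lambda^*$ and $\operatorname{osc}y^*=D$. The Jacobian of $T$ is
$$W(y)=\tfrac1d\operatorname{diag}(P(x))^{-1}P'(x)\operatorname{diag}(x),\qquad x=x(y),$$
which is a stochastic matrix by Euler's identity.

**Definition 2.1** Let $0<\gamma<1$. A $C^1$ map $U:\mathbb R^n\to\mathbb R^n$, with residual $f(y)=U(y)-y$, is *$\gamma$-admissible* if the following hold.

1. Its components are all convex or all concave.
2. For every $y$, the matrix $Q=U'(y)$ is nonnegative with row sums $1-\gamma$.
3. For every $y$ and every vector $p>-1$,
$$f(y+\ln(1+p))\le f(y)+\ln\frac{1+Qp}{1+p}, \tag{2.1}$$
$$f(y-\ln(1+p))\ge f(y)-\ln\frac{1+Qp}{1+p}. \tag{2.2}$$

Admissibility is preserved when a constant vector is added to $U$. It is also preserved by passing to the *mirror map* $U^\circ(y)=-U(-y)$, which exchanges (2.1) and (2.2).

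**Lemma 2.1** *For all $y$ and $h$,*
$$W(y)h\le T(y+h)-T(y)\le\ln\bigl(W(y)e^h\bigr). \tag{2.3}$$
*The map $(1-\gamma)T$ is $\gamma$-admissible.*

*Proof* Fix $i$. Let $\pi_\alpha$ be the term of $P_i(x(y))$ with exponent vector $\alpha$, divided by $P_i(x(y))$. Then
$$T_i(y+h)-T_i(y)=\ln\sum_\alpha\pi_\alpha e^{\alpha^Th/d},\qquad W_{ij}=\sum_\alpha\pi_\alpha\frac{\alpha_j}d .$$
Jensen's inequality gives the left side of (2.3), and hence the convexity of $T_i$. The inequality $e^{\alpha^Th/d}\le\sum_j(\alpha_j/d)e^{h_j}$ gives the right side.

Now let $h=\ln(1+p)$. By (2.3), both $T(y+h)-T(y)$ and $T(y)-T(y-h)$ are at most $\ln(1+Wp)$. By concavity, $(1-\gamma)\ln(1+Wp)\le\ln(1+(1-\gamma)Wp)$. This proves (2.1) and (2.2). □

For the rest of this section, fix a $\gamma$-admissible $U$ and a partition of the indices into a *frozen* set $S$, possibly empty, and a nonempty *free* set $F$. By the contraction principle, for each $\ell\in\mathbb R$ there is a unique $Y(\ell)$ with
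$$Y(\ell)=0\ \text{ on }S,\qquad f(Y(\ell))=\ell\ \text{ on }F .$$
We call $y$ an *upper vector* for $(S,\ell)$ if $y=0$ on $S$ and $f(y)\le\ell$ on $F$.

**Lemma 2.2** *If $u\le v$ on $S$ and $f(u)\ge f(v)$ on $F$, then $u\le v$. In particular, $Y$ is nonincreasing, and every upper vector for $(S,\ell)$ is $\ge Y(\ell)$.*

*Proof* Otherwise $t=\max_i(u_i-v_i)$ is positive and is attained at some $i\in F$. Then $f_i(u)-f_i(v)\le(1-\gamma)t-t<0$, a contradiction. □

We shall also use the linear form of this principle. If $A\ge0$ has row sums less than one, $h=0$ on $S$, and $h-Ah\ge0$ on $F$, then $h\ge0$.

**Lemma 2.3** *Let $y$ be an upper vector for $(S,\ell)$, and put $z=y-Y(\ell)$ and $Q=U'(y)$. Define $h\ge0$ by $h=0$ on $S$ and $h-Qh=\ell-f(y)$ on $F$.*

(1) *If $\|h\|\le\eta<1$, then*
$$\frac h{1+\eta}\le z\le e^z-1\le\frac h{1-\eta},$$
*and for $s\in S$,*
$$\frac{(Qh)_s}{1+\eta}\le f_s(y)-f_s(Y(\ell))\le\frac{(Qh)_s}{1-\eta}.$$

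(2) *In all cases, $h\le e^{\|z\|}(1-e^{-z})\le e^{\|z\|}z$.*

*Proof* (1) Put $v=y+\ln(1-\frac h{1+\eta})$ and $u=y-\ln(1+\frac h{1-\eta})$. From (2.1), (2.2) and $\ln t\le t-1$,
$$f(v)\le f(y)+\frac{h-Qh}{1+\eta-h},\qquad f(u)\ge f(y)+\frac{h-Qh}{1-\eta+h}.$$
On $F$ the numerators equal $\ell-f(y)\ge0$, the first denominator is at least one, and the second is at most one. Thus $f(v)\le\ell\le f(u)$ on $F$, and Lemma 2.2 gives $u\le Y(\ell)\le v$. This yields the bounds on $z$. These three vectors vanish on $S$ and $U$ is monotone, so $f_s(u)\le f_s(Y(\ell))\le f_s(v)$. Since $h_s=0$, the remaining bounds follow.

(2) Put $\pi=1-e^{-z}$, so that $Y(\ell)=y+\ln(1-\pi)$. By (2.1), $\ell-f(y)\le(\pi-Q\pi)/(1-\pi)$ on $F$. Hence $\pi-Q\pi\ge e^{-\|z\|}(h-Qh)$ on $F$, and so $\pi\ge e^{-\|z\|}h$. □

The next lemma bounds the length of the curve $Y$ independently of $n$ and $\gamma$.

**Lemma 2.4** *Let $B\ge1$ and $\ell_0<\dots<\ell_N$. Suppose that $\|Y(\ell_0)-Y(\ell_N)\|\le B$, and that $\|Y(\ell_k)-Y(\ell_{k+1})\|\ge1/250$ for all $k<N$. Then $N\le1+250B(B+7)$.*

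*Proof* Let $N\ge1$. The curve of the mirror map is $-Y(-\ell)$, so we may assume that $U$ is convex. Then $tY(\ell)+(1-t)Y(\ell')$ is an upper vector for $(S,t\ell+(1-t)\ell')$ when $0\le t\le1$. Hence every component of $Y$ is convex and nonincreasing, and
$$\frac1{250}\le\|Y(\ell_k)-Y(\ell_{k+1})\|\le B\,\frac{\ell_{k+1}-\ell_k}{\ell_{k+1}-\ell_0}.$$
It follows that $\ell_1-\ell_0\le e^{-(N-1)/(250B)}(\ell_N-\ell_0)$.

Apply Lemma 2.3 at $y=Y(\ell_0)$. For $\ell\ge\ell_0$ we have $\|h\|=\theta(\ell-\ell_0)$ with a fixed $\theta>0$. Part (2) gives $\theta(\ell_N-\ell_0)\le e^B$, and part (1) forces $\theta(\ell_1-\ell_0)\ge1/500$. Therefore $(N-1)/(250B)\le B+\ln500$. □

## 3 A multilevel algorithm for the largest eigenvalue

We begin with the basic step, which is Newton's method in the variables $e^{y_i}$, $i\in F$. Let $y$ be an upper vector for $(S,\ell)$, and put $Q=U'(y)$ and $q=e^{f(y)-\ell}$. Solve the linear system
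$$p=0\ \text{ on }S,\qquad p-q\,(Qp)=1-q\ \text{ on }F,$$
and set $\mathcal N_{S,\ell}(y)=y+\ln(1-p)$.

**Lemma 3.1** *The vector $y^+=\mathcal N_{S,\ell}(y)$ is well defined, is an upper vector for $(S,\ell)$, and satisfies $y^+\le y$. With $g=e^{y-Y(\ell)}-1$ and $g^+=e^{y^+-Y(\ell)}-1$ we have*
$$g^+\le2\|g\|\,g,\qquad 1-e^{-\|y^+-Y(\ell)\|}\le\bigl(1-e^{-\|y-Y(\ell)\|}\bigr)^2. \tag{3.1}$$

*Proof* Since $0<q\le1$ on $F$, the system has a unique solution, and $p\ge0$. The vector $v=1-p$ equals $1$ on $S$ and satisfies $v=q\,(\gamma+Qv)$ on $F$, so $v>0$. By (2.1), $f(y^+)\le f(y)-\ln q=\ell$ on $F$.

Put $G=\|g\|$. Inequality (2.2), applied to $g$, gives $q(1+g)\le1+Qg$ on $F$. Hence on $F$,
$$g-q\,(Qg)\le(1-q)\bigl((1+q)g+q\bigr)\le(1+2G)(1-q).$$
Thus $p\ge g/(1+2G)$, and
$$g^+=(1+g)(1-p)-1\le\frac{g(2G-g)}{1+2G}.$$
This gives the first bound. It also gives $\|g^+\|\le G^2/(1+2G)$, which is equivalent to the second. □

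From now on $R\ge1$, $0<\gamma\le2^{-8}$ and $c=1/200$. The first algorithm raises $\ell$ until it meets the median of the frozen residuals, or until a component of $y$ falls below $-R$.

**Algorithm 3.1** *Median search*

*Step 0.* The input is a $\gamma$-admissible $U$, nonempty sets $S$ and $F$, and a pair $(y,\ell)$ with $y=Y(\ell)$, $\|y\|\le R+1$ and $\operatorname{med}_{s\in S}f_s(y)\ge\ell$.

*Step 1.* With $Q=U'(y)$, compute the vectors $a$ and $\tau$ which vanish on $S$ and satisfy
$$a-Qa=\ell-f(y),\qquad\tau-Q\tau=1\qquad\text{on }F .$$
Put
$$\theta=\|\tau\|,\quad\alpha=\max_{i\in F}\frac{a_i}{\tau_i},\quad\sigma_s=1+(Q\tau)_s,\quad\nu=\operatorname{med}_{s\in S}\frac{f_s(y)-\ell-(Qa)_s}{\sigma_s}.$$

*Step 2.* If $y\ge-R$, put $m=\min\{\max\{\nu,0\},c/\theta\}$. Otherwise put $m=0$. Let $\xi=\theta(\alpha+m)$. If $\xi\le\gamma/2$, return $(y,\ell)$.

*Step 3.* Put $\delta=\max\{0,m-2\xi^2/\theta\}$, $\ell^+=\ell+\delta$ and $y^+=\mathcal N_{S,\ell^+}(y)$. Replace $(y,\ell)$ by $(y^+,\ell^+)$ and go to Step 1.

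The second algorithm halves the frozen set repeatedly. To *reflect* means to replace $(U,y,\ell)$ by $(U^\circ,-y,-\ell)$. The symbol $f$ always denotes the residual of the current $U$.

**Algorithm 3.2** *Multilevel Newton method with parameters $R$ and $\gamma$*

*Step 0.* Put $U=(1-\gamma)T$, $y=0$, $S=\{2,\dots,n\}$, $\ell=f_1(0)$ and $M=\lceil3R+2+\log_2\ln(4/\gamma)\rceil$.

*Step 1.* If $S=\emptyset$, return $y$ or $-y$ according as the number of reflections made is even or odd. Otherwise, if $\operatorname{med}_{s\in S}f_s(y)<\ell$, reflect.

*Step 2.* Let $b=\ell-f(y)$ on $F$ and $b=0$ on $S$. Run Algorithm 3.1 for the map $U+b$, and replace $(y,\ell)$ by its output.

*Step 3.* Put $\ell'=\ell+\gamma$ and $S'=\{s\in S:f_s(y)>\ell'\}$. Obtain $y'$ by applying $\mathcal N_{S',\ell'}$, for the map $U$, to $y$ a total of $M$ times. If
$$|S'|\le|S|/2,\qquad\|y'\|\le R+1,\qquad|f(y')-\ell'|\le\gamma/2\ \text{ outside }S', \tag{3.2}$$
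replace $(y,\ell,S)$ by $(y',\ell',S')$ and go to Step 1.

*Step 4.* Reflect and try Step 3 once more. If (3.2) fails again, stop without output.

The final algorithm removes the parameters. Its *auxiliary process* runs Algorithm 3.2 successively with
$$R_j=2^j,\qquad\gamma_j=2^{-2^{4^j}},\qquad j=1,2,\dots$$

**Algorithm 3.3** *Global multilevel Newton method*

*Step 0.* Choose $x_0>0$. Put $y_0=0$ and $k=0$.

*Step 1.* If the linear system
$$h-W(y_k)h+\ell=\varphi(y_k),\qquad\textstyle\sum_ih_i=0 \tag{3.3}$$
in the unknowns $(h,\ell)$ is nonsingular, take $y_k+h$ as a candidate.

*Step 2.* Advance the auxiliary process by one evaluation. If it returns a vector, take that vector as a candidate.

*Step 3.* Among $y_k$ and the candidates, let $y_{k+1}$ minimize $\operatorname{osc}\varphi$. Increase $k$ by one and go to Step 1.

We scale $x_k=x(y_k)$ and $x^*$ so that the $(d+1)$-th powers of their components sum to one. Let $\lambda_k$ be the upper bound in (1.1) at $x_k$. An iteration uses at most three evaluations and $O(n^3)$ other operations.

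## 4 Convergence of the algorithm

We first analyse Algorithm 3.1. Put
$$\psi_s(\ell)=f_s(Y(\ell))-\ell,\qquad\Psi(\ell)=\operatorname{med}_{s\in S}\psi_s(\ell).$$
A step is called *long* if $m=c/\theta$, and *short* otherwise. A superscript $+$ refers to the next iterate. The input of the algorithm satisfies
$$y\text{ is an upper vector for }(S,\ell),\quad\theta\alpha\le c,\quad\Psi(\ell)\ge0,\quad Y(\ell)\ge-R-1. \tag{4.1}$$

**Lemma 4.1** *Step 3 of Algorithm 3.1 preserves (4.1). After a long step, $\|Y(\ell)-Y(\ell^+)\|\ge1/250$. After a short step, $\xi^+\le25\xi^2$.*

*Proof* By (4.1), $\xi\le2c=0.01$. Let $t\ge0$ and $\eta=\theta(\alpha+t)\le1/2$. At the level $\ell+t$, the vector $h$ of Lemma 2.3 is $a+t\tau\le(\alpha+t)\tau$. By part (1) of that lemma, $f_s(y)-f_s(Y(\ell+t))$ differs from $(Qh)_s$ by at most $2\eta(Qh)_s\le2\eta^2\sigma_s/\theta$. Dividing by $\sigma_s$ and taking medians, we get
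$$\Bigl|\operatorname{med}_{s\in S}\frac{\psi_s(\ell+t)}{\sigma_s}-(\nu-t)\Bigr|\le\frac{2\eta^2}\theta . \tag{4.2}$$
The median in (4.2) has the same sign as $\Psi(\ell+t)$.

*Preservation of (4.1).* By Lemma 3.1, $y^+$ is an upper vector for $(S,\ell^+)$. Put $\hat\tau=\tau/\theta$. Since $a+\delta\tau\le\xi\hat\tau$, Lemma 2.3(1) gives
$$0\le y-y^+\le y-Y(\ell^+)\le e^{y-Y(\ell^+)}-1\le\frac{\xi\hat\tau}{1-\xi}\le\frac{\hat\tau}{99}. \tag{4.3}$$
If $\delta=0$, the last two conditions in (4.1) are unchanged. If $\delta>0$, then $y\ge-R$, so (4.3) gives $Y(\ell^+)\ge-R-1$. In that case also $\delta\le\nu-2\xi^2/\theta$, so (4.2) gives $\Psi(\ell^+)\ge0$.

By (3.1) and (4.3), $y^+-Y(\ell^+)\le2.05\,\xi^2\hat\tau$. Lemma 2.3(2) at $y^+$ then yields
$$a^+\le3\xi^2\hat\tau. \tag{4.4}$$

To compare $\tau^+$ with $\tau$, consider the level $\tilde\ell=\ell^++1/(10\theta)$. At $y$, the corresponding vector $h$ lies between $0.1\hat\tau$ and $0.11\hat\tau$. By Lemma 2.3(1) and (4.3),
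$$0.07\hat\tau\le y^+-Y(\tilde\ell)\le0.13\hat\tau .$$
At $y^+$, the corresponding vector is $\tilde h=a^++\tau^+/(10\theta)$. Lemma 2.3(2) gives $\tilde h\le0.15\hat\tau$, and then Lemma 2.3(1) gives $\tilde h\ge0.85\cdot0.07\,\hat\tau$. Together with (4.4), this proves
$$\tau/2\le\tau^+\le2\tau,\qquad\theta^+\le2\theta,\qquad\theta^+\alpha^+\le12\xi^2\le c. \tag{4.5}$$

*Long steps.* Here $\theta\delta=c-2\xi^2\ge0.0048$. By Lemma 2.3(1),
$$Y(\ell)-Y(\ell^+)\ge\frac{a+\delta\tau}{1+\xi}-\frac a{1-\xi}.$$
Since $\|a\|\le c$, the right side exceeds $1/250$ at an index where $\tau_i=\theta$.

*Short steps.* If some component of $y$ is below $-R$, the same holds for $y^+$. Then $m^+=0$, and (4.5) gives the claim.

Otherwise $m\ge\nu$. Take $t=m+3\xi^2/\theta$ in (4.2). Then $\eta=\xi+3\xi^2\le1.03\,\xi$, so $\Psi(\ell+t)\le0$. Write $\ell+t=\ell^++t'$, where $0\le t'\le5\xi^2/\theta$. By (4.5),
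$$\theta^+t'\le10\xi^2,\qquad\theta^+(\alpha^++t')\le22\xi^2.$$
Now (4.2), applied at the new iterate with $t'$, gives
$$\theta^+\nu^+\le10\xi^2+2(22\xi^2)^2\le11\xi^2 .$$
Hence $\xi^+\le12\xi^2+11\xi^2\le25\xi^2$. □

**Lemma 4.2** *Algorithm 3.1 stops after $O(R^2+\log\log(1/\gamma))$ steps. Its output satisfies $y=0$ on $S$, $\|y\|\le R+1$, and*
$$\ell-\gamma/2\le f(y)\le\ell\ \text{ on }F,\qquad\operatorname{med}_{s\in S}f_s(y)\ge\ell .$$
*If moreover $y\ge-R$, then $\operatorname{med}_{s\in S}f_s(y)\le\ell+\gamma$.*

*Proof* The iterates decrease, so $-R-1\le Y(\ell)\le y\le R+1$ throughout. After a short step $\xi^+\le0.0025<c$, so the next step is also short. The long steps therefore come first, and Lemma 2.4 with $B=2R+2$ bounds their number by $O(R^2)$. After $j$ short steps we have $25\xi\le4^{-2^j}$. This gives the count.

At termination, $0\le\ell-f(y)=a-Qa\le a\le\xi\le\gamma/2$ on $F$. For $s\in S$ we have $f_s(y)\ge f_s(Y(\ell))$, so $\Psi(\ell)\ge0$ gives the lower bound on the median.

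If $y\ge-R$, then $\nu\le m$. More than half of the $s\in S$ then satisfy
$$f_s(y)-\ell\le(Qa)_s+m\sigma_s\le(\alpha+m)\sigma_s\le2\xi\le\gamma .$$
Here we used $\theta\ge1$, which implies $\sigma_s\le2\theta$. □

**Theorem 4.1** *Algorithm 3.2 is well defined and stops after $O(\log n\,(R^2+\log\log(1/\gamma)))$ evaluations, with an absolute constant. If $R\ge D+1$, it returns a vector $y$ with $\operatorname{osc}\varphi(y)\le6R\gamma$.*

*Proof* On each entry to Step 1 we have $F\neq\emptyset$, $y=0$ on $S$, $\|y\|\le R+1$, and $|f(y)-\ell|\le\gamma/2$ on $F$. If the median is below $\ell$, then so are more than half of the frozen residuals. Hence after Step 1 the median is at least $\ell$, and the input of Algorithm 3.1 is valid.

Since $\|b\|\le\gamma/2$, Lemma 4.2 shows that $|f(y)-\ell|\le\gamma$ on $F$ after Step 2. So $y$ is an upper vector for $(S',\ell')$ in both attempts at Step 3. Each success at least halves $S$, so there are at most $\lceil\log_2n\rceil$ rounds. This proves the first assertion.

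Let $R\ge D+1$. For $U=(1-\gamma)T$ we have $f(y)=(1-\gamma)\varphi(y)-\gamma y$. Put
$$\bar\ell=(1-\gamma)\ln\lambda^*,\qquad u=y^*-\max_iy_i^*-1,\qquad v=y^*-\min_iy^*_i+1 .$$
Then
$$-R\le u\le0\le v\le R,\qquad f(u)\ge\bar\ell+\gamma,\qquad f(v)\le\bar\ell-\gamma. \tag{4.6}$$
After a reflection, (4.6) holds with $(\bar\ell,u,v)$ replaced by $(-\bar\ell,-v,-u)$.

We claim that an attempt at Step 3 succeeds if $\ell\le\bar\ell$ and at least half of the $s\in S$ satisfy $f_s(y)\le\ell+\gamma$. Indeed, then $|S'|\le|S|/2$. Let $Y'$ be the exact solution for $(S',\ell')$. Lemma 2.2 and (4.6) give
$$-R\le u\le Y'\le y'\le y\le R+1 .$$
By (3.1),
$$1-e^{-\|y'-Y'\|}\le\exp(-2^Me^{-2R-1})\le\gamma/4 .$$
So $0\le\ell'-f(y')\le y'-Y'\le\gamma/2$ outside $S'$, and (3.2) holds.

Now consider the output of Step 2. Suppose first that $\ell\le\bar\ell$. Then $f(y)\le\bar\ell+\gamma\le f(u)$ on $F$, so $y\ge u\ge-R$. By Lemma 4.2 the median is at most $\ell+\gamma$, and the first attempt succeeds. Suppose next that $\ell>\bar\ell$. At least half of the frozen residuals are at least $\ell$, so the claim applies after a reflection. In either case one of the two attempts succeeds.

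When $S=\emptyset$ we have $\operatorname{osc}f(y)\le\gamma$ and $\operatorname{osc}y\le2R+2$. The returned vector therefore satisfies $(1-\gamma)\operatorname{osc}\varphi(y)\le(2R+3)\gamma$, which gives the bound. □

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $P$ have a positive eigenvector, and let $x_0>0$ and $0<\varepsilon\le1/4$. Then the iterates of Algorithm 3.3 satisfy*
$$\omega(x_k)\le\varepsilon\quad\text{and}\quad\lambda^*\le\lambda_k\le e^\varepsilon\lambda^*$$
*for all $k\ge C\log_2n\,(D^2+\log_2\log_2(1/\varepsilon))$.*

*Proof* Let $j\ge1$ be the least integer with $2^j\ge D+1$ and $4^j\ge1+\log_2\log_2(1/\varepsilon)$. Then $4^j=O(D^2+\log_2\log_2(1/\varepsilon))$. By Theorem 4.1, the first $j$ runs of the auxiliary process take $O(4^j\log n)$ evaluations in all. The last of them returns a vector with
$$\operatorname{osc}\varphi\le6R_j\gamma_j\le\sqrt{\gamma_j}\le\varepsilon .$$
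Since $\omega(x_k)$ is nonincreasing, the result follows from (1.1). □

For weakly irreducible $P$, let $W^{(j)}(y)$ be $W(y)$ with row and column $j$ deleted, and put
$$\Theta(y)=\max_j\bigl\|(I-W^{(j)}(y))^{-1}\bigr\|,\qquad\Theta^*=\Theta(y^*)\ge1 .$$
This is the largest expected hitting time of the Markov chain $W(y)$. It measures the conditioning of the eigenvector. Write $w_k=(x_k,\lambda_k)$ and $w^*=(x^*,\lambda^*)$.

**Theorem 4.3** *Let $P$ be weakly irreducible and $x_0>0$. Then $w_k\to w^*$, and the following hold.*

(1) *For $0<\varepsilon\le1/4$, we have $H(x_k,x^*)\le\varepsilon$ whenever*
$$k\ge C\log_2n\,\bigl(D^2+\log_2\log_2(2\Theta^*/\varepsilon)\bigr).$$

(2) *There is $\beta>0$, depending on $P$ and $x_0$, such that*
$$\|w_{k+1}-w^*\|\le\beta\|w_k-w^*\|^2,\qquad k=0,1,2,\dots$$

*Proof* For a vector $u$ and a scalar $t\ge0$,
$$u-W(y)u\le t\quad\Longrightarrow\quad\operatorname{osc}u\le t\,\Theta(y). \tag{4.7}$$
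To see this, choose $j$ with $u_j$ minimal, replace $u$ by $u-u_j$, and apply the nonnegative matrix $(I-W^{(j)}(y))^{-1}$.

(1) Write $\omega_k=\omega(x_k)$. Let $u$ be the positive multiple of $e^{y_k-y^*}$ with largest component one. By (1.1) and (2.3),
$$-\omega_k\le\varphi(y_k)-\ln\lambda^*\le\ln\frac{W(y^*)u}u .$$
Thus $u-W(y^*)u\le\omega_k$, and (4.7) gives $1-e^{-\operatorname{osc}(y_k-y^*)}\le\Theta^*\omega_k$. Also, (2.3) implies $\omega_k\le2\operatorname{osc}(y_k-y^*)$. Consequently
$$\omega_k/2\le d\,H(x_k,x^*)\le2\Theta^*\omega_k\qquad\text{if }\Theta^*\omega_k\le1/2. \tag{4.8}$$
Part (1) and the convergence of $w_k$ now follow from Theorem 4.2.

(2) The system (3.3) is nonsingular because $W=W(y_k)$ is irreducible and stochastic. Multiplying it by the stationary distribution of $W$ shows that $\ell$ is an average of the $\varphi_i(y_k)$. So (4.7) gives $\operatorname{osc}h\le\Theta(y_k)\omega_k$.

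Hoeffding's lemma [3] states that $\ln\mathbb Ee^X-\mathbb EX\le s^2/8$ when $X$ takes values in an interval of length $s$. With (2.3) it yields
$$0\le\varphi(y_k+h)-\ell=T(y_k+h)-T(y_k)-Wh\le(\operatorname{osc}h)^2/8 .$$
Hence $\omega_{k+1}\le\Theta(y_k)^2\omega_k^2/8$, and $\Theta(y_k)\to\Theta^*$.

Since $x_k$ and $x^*$ have the same normalization,
$$\|\ln x_k-\ln x^*\|\le H(x_k,x^*)\le2\|\ln x_k-\ln x^*\|.$$
Together with (1.1) and (4.8), this shows that for large $k$ the error $\|w_k-w^*\|$ lies between two positive constant multiples of $\omega_k$. So (2) holds for large $k$. If $w_k=w^*$, then $w_{k+1}=w^*$, so enlarging $\beta$ covers the finitely many remaining indices. □

## 5 Worst-case test problems

We now construct problems which show that the factor $\log n$ in (1.2) is needed. An algorithm may evaluate $P$ and $P'$ at any real points, chosen adaptively, and may do unlimited work between evaluations. It knows $n$ and $d$, and has no other access to $P$.

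**Theorem 5.1** *Let $L\ge1$ be an integer and let $\log_2(1/\varepsilon)\ge\max\{L^8,2^{12}\}$. Put*
$$r=\bigl\lfloor\tfrac1{12}\log_2\log_2(1/\varepsilon)\bigr\rfloor,\qquad K=Lr .$$
*Let $(n,d)$ be either $(2^L,2K)$ or $((K+1)^L,2)$. Suppose that a deterministic algorithm makes at most $K$ evaluations and outputs $\hat\lambda>0$. Then there is an irreducible nonnegative homogeneous polynomial map of degree $d$ in $n$ variables, with $D\le1$ for $x_0=(1,\dots,1)^T$, on which $|\ln\hat\lambda-\ln\lambda^*|>\varepsilon$.*

*Proof* We may assume that exactly $K$ points are queried. Put $m=2$ in the first case and $m=K+1$ in the second. In both cases $n=m^L$, $K=(m-1)d/2$, $m\le K+1$ and $d\le2K$. The number $N$ of monomials of degree $d$ in $m$ variables is at most $3K^2$. Put
$$\rho=\frac1{256K^4},\qquad\zeta=\frac\rho{16nK^2},\qquad\kappa_i=\zeta^{2K4^{i-1}},\qquad\mu_j=\kappa_r^{\,j-1}.$$

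*The maps.* Index the variables by $v\in\{1,\dots,m\}^L$. Let $x^{v,j}\in\mathbb R^m$ list the variables whose indices agree with $v$ outside position $j$. Consider
$$P_v(x)=\sum_{j=1}^L\mu_j\,p_{v,j}(x^{v,j}),$$
where each $p_{v,j}$ is a form of degree $d$ with all $N$ coefficients in $[1/2,3/2]$. Then $P_v$ contains $x_{v'}^d$ whenever $v'$ differs from $v$ in one position, so $P$ is irreducible.

For $t^1,\dots,t^L$ in the cube $\Gamma=[1,1+\rho]^m$, define the *product vector* by $x_v=\prod_jt^j_{v_j}$. Its Hilbert distance from $x_0$ is at most $L\rho\le1/d$. For a form $p$ of degree $d$ attached to $(v,j)$, write $p[t]=p(t)/t_{v_j}^d$. At the product vector,
$$P_v(x)/x_v^d=\sum_j\mu_j\,p_{v,j}[t^j]. \tag{5.1}$$

Let $|p|$ denote the sum of the moduli of the coefficients of a form $p$. We need two facts, for $0<\kappa\le1$.

(a) On $\Gamma$, the function $p[\cdot]$ has Lipschitz constant at most $2d(1+\rho)^d|p|\le6K|p|$. Since $|p_{v,j}|\le4.5K^2$, moving $t^j$ by at most $\rho\kappa$ changes (5.1) by at most $\mu_j\kappa/(8K)$.

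(b) Given at most $nK$ linear forms $l$ with $|l|=1$, every subcube of $\Gamma$ of side $\rho\kappa$ contains a point $t$ at which all of them satisfy $|l(t)|\ge2\zeta\kappa\ge\zeta\kappa\|t\|$. Indeed, each $l$ has a coefficient of modulus at least $1/m$. So it violates the bound on a fraction at most $4m\zeta/\rho\le1/(2nK)$ of the subcube.

Divide the queries into $d/2$ consecutive groups of $m-1$. A *$k$-null form* for $(v,j)$ is a product $B=l_1^2\cdots l_{d/2}^2$ of squares of linear forms with $|l_a|=1$, such that $l_a(x^{v,j})=0$ for every query $x$ of group $a$ among the first $k$ queries. Such forms exist, because a group gives fewer than $m$ vectors of $\mathbb R^m$. They satisfy $|B|\le1$. Adding a multiple of a $k$-null form to $p_{v,j}$ changes neither $P$ nor $P'$ at the first $k$ queries.

*The adversary.* Initially all coefficients and all entries of the $t^j$ equal one. The product vector is then an eigenvector, with eigenvalue $\lambda=N\sum_j\mu_j\le6K^2$.

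On receiving query number $k=(j-1)r+i$, where $1\le i\le r$, we first move $t^j$. We then restore the value $\lambda$ in (5.1), for every $v$, by adding a multiple of a $(k-1)$-null form. Only then do we answer the query. We show by induction that this can be done with multipliers of modulus at most $1/(4K)$, and so that afterwards
$$\text{each }v\text{ has a }k\text{-null form }B_{v,j}\text{ with }B_{v,j}[t^j]\ge\kappa_i. \tag{5.2}$$

Let $i=1$. Choose any $k$-null forms $B_{v,j}$. By (b) with $\kappa=1$, we can move $t^j$ within $\Gamma$ so that $B_{v,j}[t^j]\ge\zeta^d\ge\kappa_1$ for all $v$. By (a), this changes (5.1) by at most $\mu_j/(8K)$. If $j=1$, no query has been answered yet, and we compensate by adding a multiple of $x_v^d$ to $p_{v,1}$. If $j>1$, we add a multiple of $B_{v,j-1}$ to $p_{v,j-1}$. Since $\mu_{j-1}B_{v,j-1}[t^{j-1}]\ge\mu_j$, the multiplier has modulus at most $1/(8K)$ in both cases.

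Let $i>1$, and put $\kappa=\kappa_{i-1}$. Write the current form as $B_{v,j}=A\,l^2$, where $l$ belongs to the group of query $k$. Replace $l$ by $\tilde l$ so that $A\,\tilde l^{\,2}$ is $k$-null. Apply (b) to the $n$ forms $\tilde l$ in a subcube of side $\rho\kappa$ containing $t^j$, and move $t^j$ to the resulting point $\tilde t$.

By (a), $B_{v,j}[\tilde t]\ge\kappa/2$. So the change in (5.1) is compensated by adding $B_{v,j}$ to $p_{v,j}$ with a multiplier of modulus at most $1/(4K)$. Next, the form $\tilde A(t)=A(t)t_{v_j}^2$ satisfies $|\tilde A|\le1$, and $\tilde A[\cdot]\ge\kappa/(1+\rho)^2$ at the old point. So $\tilde A[\tilde t]\ge\kappa/2$ by (a), and
$$(A\,\tilde l^{\,2})[\tilde t]\ge\zeta^2\kappa^3/2\ge\kappa^4=\kappa_i .$$
Here we used $\kappa\le\zeta^4$, which holds because $K\ge2$ in this case. This proves (5.2).

*Conclusion.* After the last query we have a map with eigenvalue $\lambda$ that agrees with all the answers. Form a second map by adding
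$$\frac{\kappa_r}{4K\,B_{v,L}[t^L]}\,B_{v,L}$$
to each $p_{v,L}$. It agrees with the same answers and has the same positive eigenvector, with eigenvalue $\lambda+\kappa_r^L/(4K)$. Throughout the construction no coefficient moves by more than $(K+1)/(4K)\le1/2$. So both maps are irreducible and have $D\le1$.

The logarithms of the two eigenvalues differ by at least $\kappa_r^L/(48K^3)$. On one of the maps, therefore,
$$|\ln\hat\lambda-\ln\lambda^*|\ge\frac{\kappa_r^L}{96K^3}>\zeta\kappa_r^L\ge\zeta^{KL4^r}.$$
Finally, $\log_2(1/\zeta)=12+6\log_2K+L\log_2m\le13KL$, and
$$13K^2L^24^r=13L^4r^24^r\le L^464^r\le\log_2(1/\varepsilon).$$
Hence $\zeta^{KL4^r}\ge\varepsilon$. □

**Corollary 5.1** *Let $n\ge2$ be a power of two, and let $\log_2(1/\varepsilon)\ge\max\{(\log_2n)^8,2^{12}\}$. Consider the irreducible maps of arbitrary degree in $n$ variables with $D\le1$ for $x_0=(1,\dots,1)^T$. The least worst-case number of evaluations with which a deterministic algorithm finds $\ln\lambda^*$ within $\varepsilon$ lies between two positive absolute multiples of $\log_2 n\,\log_2\log_2(1/\varepsilon)$.*

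*Proof* Combine Theorem 4.2 with the first case of Theorem 5.1. □

**Remark** The second case of Theorem 5.1 concerns quadratic maps, that is, third order tensors. Since $L$ is arbitrary, even for these maps with $D\le1$ no deterministic bound $O(\log\log(1/\varepsilon))$ on the number of evaluations holds uniformly in $n$.

## 6 Comments

We have replaced the local quadratic convergence theorem of [9] by a global one, together with an iteration bound that depends only on $n$, $D$ and $\varepsilon$. The bound is unchanged when a positive multiple of $(x_1^d,\dots,x_n^d)^T$ is added to $P$, and it does not deteriorate as the spectral gap closes while $D$ stays bounded. Under the conditions of Corollary 5.1 it is optimal up to a constant factor.

We do not claim that the term $D^2$ is optimal. For weakly irreducible maps $D$ can be exponential in $n$ [1], and we count real operations, so (1.2) does not imply the Turing-model bound of [1]. The lower bound does not cover randomized methods or methods that read the coefficients of $P$. The constants were chosen to keep the proofs short, and we have made no numerical experiments.
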